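\documentclass[a4paper]{article}
\usepackage[margin=3.1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gL}{\mathrm{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\isp}[2]{[\gL^2(\nu),[#1]_\sim]_{#2}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\tr}{tr}
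\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nik}{Nik}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Embeddings of interpolation spaces of reproducing kernel Hilbert spaces and uniformly bounded eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a reproducing kernel Hilbert space $H$ has uniformly bounded eigenfunctions and eigenvalues $O(i^{-1/\theta})$, then $[\gL^2,H]_{\theta,1}$ embeds into $\gL^\infty$. In statistical learning theory, this embedding is the standard substitute for bounded eigenfunctions. We prove a converse: on an atomless probability space, the embedding holds if and only if $H$ is contained in a reproducing kernel Hilbert space with uniformly bounded eigenfunctions and eigenvalues $O(i^{-1/\theta})$. More generally, the embedding together with eigenvalues $O(i^{-1/p})$ corresponds in the same way to eigenfunctions of size $O(i^{(\theta/p-1)/2})$. The converse fails for every fine index other than $1$, and an equivalent norm on $H$ does not suffice. As an application, the two kinds of assumptions lead to the same worst-case minimax risks.
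\end{abstract}

\section{Introduction}

The statistical analysis of a kernel method usually rests on the eigenvalues $\mu_i$ and eigenfunctions $e_i$ of the integral operator of the kernel. The eigenvalues measure the size of the reproducing kernel Hilbert space (RKHS) $H$ in $\gL^2(\nu)$. Concentration inequalities also require control of supremum norms, and two assumptions are in common use for this purpose.
\begin{itemize}
\item The eigenfunctions are uniformly bounded, see e.g. \cite{MN,VKP}. This is convenient, but rarely verifiable, see the discussion in \cite{JAT}.
\item For some $0<\theta<1$ and some fine index $1\le r\le\infty$, there is an embedding
\begin{equation}\label{emb}
\isp{H}{\theta,r}\hookrightarrow\gL^\infty(\nu),
\end{equation}
see e.g. \cite{SHS,FS,ZLL}.
\end{itemize}
Mendelson and Neeman \cite[Lemma 5.1]{MN} essentially showed that bounded eigenfunctions and $\mu_i=O(i^{-1/\theta})$ imply \eqref{emb} for $r=1$. Steinwart, Hush and Scovel \cite{SHS} then adopted this consequence as their assumption. The embedding was characterised in spectral terms by Steinwart and Scovel \cite{SS} for $r=2$, and by Bitzer and Steinwart \cite{BS} for all $r$. The latter authors also gave, for each $r$, an eigenvalue condition under which bounded eigenfunctions imply \eqref{emb}.

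The embedding looks much weaker than boundedness. For $\mu_i\asymp i^{-1/\theta}$ and $r=1$, it says that $\sum_{i\le n}e_i(x)^2=O(n)$ uniformly in $x$, and this allows $\|e_i\|_\infty$ to be of order $\sqrt i$. We therefore ask:
\begin{itemize}
\item Does every embedding \eqref{emb} come from bounded eigenfunctions, possibly those of a larger RKHS?
\item Can bounded eigenfunctions guarantee better minimax rates than the embedding does?
\end{itemize}
For atomless $\nu$, we show that the answer to the first question is yes for $r=1$ and no for every $r>1$. The positive answer involves no loss in the exponent and no logarithmic factor, and it needs no topology, smoothness or symmetry. It implies that the answer to the second question is no.

The closest earlier results belong to the theory of orthonormal systems. By the technique of Olevskii \cite{Ol} and of Ovsepian and Pe{\l}czy\'nski \cite{OP}, a normalised function $e$ can be spread over about $\|e\|_\infty^2$ bounded orthonormal functions. Treating $e_1,\dots,e_n$ one at a time thus takes about $\sum_{i\le n}\sup_xe_i(x)^2$ functions, which can be of order $n^2$ in the situation above. Our construction manages with about $\sup_x\sum_{i\le n}e_i(x)^2$ functions, simultaneously for all $n$, at the price of a rapidly decaying approximation error. Bounded orthonormal systems \emph{inside} certain spaces of polynomials were found by Bourgain \cite{Bo} and by Marzo and Ortega-Cerd\`a \cite{MO}. In our generality, $H$ need not contain any infinite system of this kind.

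The proof borrows three ideas. Random walks that freeze large coordinates come from discrepancy theory, see Lovett and Meka \cite{LM}. The flattening of vectors by a redundant random matrix goes back to Kashin \cite{Ka}, and we use the truncation argument of Lyubarskii and Vershynin \cite{LV}. Bounded functions with a prescribed Gram matrix, a topic studied in \cite{KS}, are obtained by a variant of Krivine's entrywise inversion \cite{Kr}.

Section \ref{sec:prelim} fixes the notation and recalls what we need about interpolation spaces. Section \ref{sec:results} states the results and gives examples that delimit them. Consequences for statistical learning follow in Section \ref{sec:appl}. The proofs are in Section \ref{sec:proofs}, and an appendix collects standard probabilistic estimates.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,\mathcal A,\nu)$ is a probability space and all functions are real-valued. We write $[f]_\sim$ for the $\nu$-equivalence class of $f$ and omit the brackets when no confusion can arise. The inner product and norm of $\gL^2(\nu)$ are $\ip\cdot\cdot$ and $\|\cdot\|_2$, and the norm of $\gL^\infty(\nu)$ is $\|\cdot\|_\infty$. Distances to a subspace $Z$ and the orthogonal projection $P_Z$ refer to $\gL^2(\nu)$. On $\R^M$, we use the Euclidean norm $|\cdot|$ and the maximum norm $|\cdot|_\infty$. Matrices carry the spectral norm.

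\subsection{Reproducing kernel Hilbert spaces}

\noindent\textbf{Assumption A.} The probability measure $\nu$ is atomless, $k$ is a measurable kernel on $X$ with RKHS $H$, and the map $I_k:H\to\gL^2(\nu)$, $f\mapsto[f]_\sim$, is well-defined and compact.

\medskip
Under this assumption, let $\mu_1\ge\mu_2\ge\dots$ be the non-zero eigenvalues of the integral operator $I_kI_k^*$, extended by zeros if necessary. By \cite[Section 2]{SS}, there are associated eigenfunctions $e_i\in H$ that form an orthonormal system (ONS) in $\gL^2(\nu)$ and for which $(\sqrt{\mu_i}e_i)_i$ is an orthonormal basis (ONB) of $(\ker I_k)^\perp$. In particular, each $f\in H$ satisfies $[f]_\sim=\sum_ib_i[e_i]_\sim$ with $\sum_ib_i^2/\mu_i\le\|f\|_H^2$. The range $[H]_\sim$ of $I_k$ carries the quotient norm.

\begin{definition}
A \emph{majorant} of $k$ is a kernel $\tilde k$ that satisfies Assumption A on the same probability space and for which $\tilde k-k$ is positive semidefinite. We denote its RKHS, eigenvalues and eigenfunctions by $\tilde H$, $\tilde\mu_i$ and $\tilde e_i$.
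\end{definition}

By Aronszajn's inclusion theorem, $\tilde k-k$ is positive semidefinite if and only if the unit ball of $H$ lies in that of $\tilde H$. Up to a constant multiple of $\tilde k$, this just means $H\subset\tilde H$. The min-max principle gives $\mu_i\le\tilde\mu_i$.

\subsection{Interpolation spaces}

We refer to \cite[Chapter 5]{BeS} for the real interpolation method. Let $\Lambda_j:=\{i:2^j<\mu_i\le2^{j+1}\}$ for $j\in\mathbb Z$. According to \cite[Theorem 3.1]{BS}, the space $\isp H{\theta,r}$ consists of all $\sum_ib_i[e_i]_\sim$ with
\begin{equation}\label{spectral}
\Big\|\Big(\big(\textstyle\sum_{i\in\Lambda_j}b_i^2\mu_i^{-\theta}\big)^{1/2}\Big)_j\Big\|_{\ell^r}<\infty,
\end{equation}
and this expression is an equivalent norm. For $r=1$, the embedding \eqref{emb} holds if and only if there is a $c>0$ with
\begin{equation}\label{GN}
\|f\|_\infty\le c\,\|f\|_2^{1-\theta}\|f\|_H^\theta,\qquad f\in H,
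\end{equation}
see \cite[Chapter 5, Proposition 2.10]{BeS}.

\subsection{Finite systems of functions}

We regard $u=(u_1,\dots,u_M)$ as a column vector of functions and write $a\cdot u:=\sum_ia_iu_i$. Inequalities for $|u|$ and $|u|_\infty$ are meant pointwise almost everywhere. Spans, projections and the relation $u\perp Z$ refer to the components of $u$. Moreover, $\ip uw$ is the matrix $(\ip{u_i}{w_l})_{i,l}$, and
\[
\|u\|_\op:=\sup_{|a|=1}\|a\cdot u\|_2=\|\ip uu\|^{1/2}.
\]
Note that $|u|\le R$ if and only if $\|a\cdot u\|_\infty\le R|a|$ for all $a$. The \emph{Nikolskii constant} $\Nik(Z)$ of a finite-dimensional space $Z\subset\gL^\infty(\nu)$ is the smallest $R$ such that $\|z\|_\infty\le R\|z\|_2$ on $Z$. Each ONB $\zeta$ of $Z$ satisfies $|\zeta|\le\Nik(Z)$, and integration yields
\begin{equation}\label{dimnik}
\dim Z\le\Nik(Z)^2.
\end{equation}

\section{Results}\label{sec:results}

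The main theorem concerns the usual pair of assumptions, namely an eigenvalue decay with exponent $p$ and an embedding with exponent $\theta\ge p$.

\begin{theorem}\label{thm:main}
Let Assumption A be satisfied and $0<p\le\theta<1$. Then the following statements are equivalent:
\begin{enumerate}
\item We have $\mu_i=O(i^{-1/p})$ and $\isp H{\theta,1}\hookrightarrow\gL^\infty(\nu)$.
\item There are a majorant $\tilde k$ of $k$ and a constant $C$ such that, for all $i$,
\begin{equation}\label{eig}
\tilde\mu_i\le C\,i^{-1/p}\qquad\text{and}\qquad\sup_{x\in X}|\tilde e_i(x)|\le C\,i^{(\theta/p-1)/2}.
\end{equation}
\end{enumerate}
If $\mu_i\le c\,i^{-1/p}$ and \eqref{GN} hold, then $C$ can be chosen to depend only on $c$, $p$ and $\theta$. Conversely, \eqref{eig} implies these two bounds with a $c$ that depends only on $C$, $p$ and $\theta$.
\end{theorem}

For $\mu_i\asymp i^{-1/p}$, inequality \eqref{GN} only gives $\|e_i\|_\infty=O(i^{\theta/(2p)})$. Passing to the majorant thus gains a factor $\sqrt i$ and keeps the order of the eigenvalues. For $p=\theta$, we obtain a characterisation of the embedding alone.

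\begin{corollary}\label{cor:main}
Let Assumption A be satisfied and $0<\theta<1$. Then the following statements are equivalent:
\begin{enumerate}
\item We have $\isp H{\theta,1}\hookrightarrow\gL^\infty(\nu)$.
\item The kernel $k$ has a majorant with uniformly bounded eigenfunctions and $\tilde\mu_i=O(i^{-1/\theta})$.
\item There is a uniformly bounded ONS $(v_i)$ in $\gL^2(\nu)$ such that every $f\in\isp H{\theta,1}$ is of the form $f=\sum_ib_iv_i$ with $\sum_i|b_i|<\infty$.
\end{enumerate}
\end{corollary}

By (iii), every embedding with fine index $1$ is an instance of Bernstein's theorem on absolutely convergent Fourier series, for a suitable bounded ONS. Both results rest on the following statement, in which no kernel appears.

\begin{theorem}\label{thm:chain}
Let $\nu$ be atomless, $q\ge1$ and $\kappa,s>0$. Let $E_1\subset E_2\subset\dots$ be subspaces of $\gL^\infty(\nu)$ with $\dim E_n\le n$ and $\Nik(E_n)\le\kappa n^{q/2}$. Then there is an ONS $(v_i)_{i\in\N}$ in $\gL^2(\nu)$ such that
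\[
\|v_i\|_\infty\le C\,i^{(q-1)/2}
\qquad\text{and}\qquad
\dist\big(f,\spann\{v_1,\dots,v_m\}\big)\le C\Big(\frac nm\Big)^s\|f\|_2
\]
for all $i,m,n\in\N$ and $f\in E_n$. The constant $C$ depends only on $q$, $\kappa$ and $s$.
\end{theorem}

Let us now examine the roles of the larger space, the fine index and the atomless measure.

\begin{example}
An equivalent norm on $H$ does not suffice. Let $X:=\prod_{j\ge1}\mathbb S^{2^j-1}$ carry the product of the uniform distributions on the spheres, and let $k(x,x'):=\sum_j2^{j(1-1/\theta)}x_j\cdot x_j'$. The eigenvalues are $2^{-j/\theta}$ with multiplicity $2^j$. The elements $f(x)=\sum_ja_j\cdot x_j$ of $H$ satisfy
\[
\|f\|_2^2=\sum_j2^{-j}|a_j|^2\qquad\text{and}\qquad\|f\|_\infty=\sum_j|a_j|.
\]
The last sum is the norm \eqref{spectral} for $r=1$, so the embedding holds. The blocks $j<m$ have total dimension less than $2^m$. Among any $2^{m+1}$ functions in $H$ that are orthonormal in $\gL^2(\nu)$, one therefore has $\sum_{j\ge m}2^{-j}|a_j|^2\ge1/2$, and hence supremum norm at least $2^{(m-1)/2}$. So for every kernel with RKHS $H$, the quantity $\max_{i\le n}\|e_i\|_\infty$ grows at least like $\sqrt n$.
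\end{example}

\begin{example}\label{ex:fine}
The converse is specific to fine index $1$. By \cite[Remark 3.6]{BS}, bounded eigenfunctions imply \eqref{emb} if $(\sum_{i\in\Lambda_j}\mu_i^\theta)_j\in\ell^{r'/2}$, where $1/r+1/r'=1$. For $r=1$ this condition means $\mu_i=O(i^{-1/\theta})$, whereas for $r>1$ it forces $\mu_i=o(i^{-1/\theta})$.

On $(0,1]$ with the Lebesgue measure, let $X_n:=(2^{-n},2^{1-n}]$, $e_n:=2^{n/2}\one_{X_n}$ and $k:=\sum_n2^{-n/\theta}e_n\otimes e_n$. By \eqref{spectral} and the disjointness of the $X_n$, the embedding \eqref{emb} holds for every $r$. Suppose that a majorant had $|\tilde e_i|\le B$ and $\tilde\mu_i=o(i^{-1/\theta})$. We split the expansion of $\one_{X_n}$ in the $\tilde e_i$ at $m:=\lfloor2^n/(4B^2)\rfloor$. The Cauchy--Schwarz inequality then gives the contradiction
\[
1\le B\sqrt m\,2^{-n/2}+B\Big(\sum_{i>m}\tilde\mu_i\Big)^{1/2}2^{n(1/\theta-1)/2}\le\frac12+o(1),\qquad n\to\infty.
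\]
\end{example}

\begin{remark}
The infimum of all $\theta$ with \eqref{emb} does not depend on $r$. It is called the embedding index in \cite{ZLL}. By Corollary \ref{cor:main}, it equals the infimum of all $\theta$ for which $k$ has a majorant with bounded eigenfunctions and $\tilde\mu_i=O(i^{-1/\theta})$.
\end{remark}

\begin{remark}
If $\nu$ has atoms, the results apply on $X\times[0,1]$ to the kernel that ignores the second coordinate. Some modification is unavoidable. Indeed, on a purely atomic probability space every infinite ONS tends to zero almost everywhere, so by dominated convergence it is not uniformly bounded. Yet Example \ref{ex:fine} can be realised on such a space by collapsing each $X_n$ to a point.

Note also that our majorants are only measurable. We do not know whether they can be chosen continuous when $k$ is continuous.
\end{remark}

\section{Application to statistical learning}\label{sec:appl}

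Fix an atomless $\nu$ and $0<p\le\theta<1$. Suppose that we observe $y_l=f(x_l)+\xi_l$ for $l=1,\dots,n$, with independent inputs $x_l\sim\nu$ and independent noise of a fixed distribution. Let $d$ be any error measure that does not refer to the kernel, for example the distance in $\gL^2(\nu)$ or in $\gL^\infty(\nu)$. For $0<\beta<1$ and $1\le r\le\infty$, the minimax risk under the usual source condition is
\[
\mathcal R_n(k):=\inf_{\hat f}\,\sup\big\{\E\,d(\hat f,f):\|f\|_{\isp H{\beta,r}}\le1\big\}.
\]
Consider the kernels that satisfy Assumption A and $\mu_i\le c\,i^{-1/p}$. Let $\mathcal K_{\rm emb}(c)$ consist of those that satisfy \eqref{GN}, and let $\mathcal K_{\rm eig}(c)$ consist of those with $\sup_x|e_i(x)|\le c\,i^{(\theta/p-1)/2}$.

\begin{proposition}\label{prop:minimax}
For each $c>0$ there is a $C>0$, depending only on $c$, $p$ and $\theta$, such that for all $n$, $\beta$, $r$ and $d$,
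\[
\sup_{k\in\mathcal K_{\rm emb}(c)}\mathcal R_n(k)\le\sup_{k\in\mathcal K_{\rm eig}(C)}\mathcal R_n(k)
\qquad\text{and}\qquad
\sup_{k\in\mathcal K_{\rm eig}(c)}\mathcal R_n(k)\le\sup_{k\in\mathcal K_{\rm emb}(C)}\mathcal R_n(k).
\]
\end{proposition}

Thus upper bounds proved under an eigenfunction assumption carry over to the embedding assumption, provided that the algorithm is run with $\tilde k$. Lower bounds carry over in the opposite direction. Since $\tilde k$ depends on $\nu$, this is a statement about known input distributions.

If the measure may be chosen, then no embedding has to be assumed. Let $\mu_i(\pi)$ denote the eigenvalues of $k$ with respect to a probability measure $\pi$.

\begin{proposition}\label{prop:free}
Let $k$ be a continuous kernel on a compact metric space without isolated points. Consider the following statements for $0<\theta<1$:
\begin{enumerate}
\item We have $\sup_\pi\mu_i(\pi)=O(i^{-1/\theta})$, where $\pi$ runs over all Borel probability measures.
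\item For some atomless Borel probability measure $\nu$ with full support, $k$ has a majorant with uniformly bounded eigenfunctions and $\tilde\mu_i=O(i^{-1/\theta})$.
\end{enumerate}
Then (ii) implies (i), and (i) implies (ii) with $\theta$ replaced by any $\theta'\in(\theta,1)$.
\end{proposition}

The measure in (ii) is a mixture of $D$-optimal designs in the sense of Kiefer and Wolfowitz \cite{KW}. See \cite{NU} for a recent use of such designs in uniform approximation with kernels.

\section{Proofs}\label{sec:proofs}

The ONS of Theorem \ref{thm:chain} is built in blocks. At each stage, a finite-dimensional space $Z$ contains the functions built so far and a part of the chain $(E_n)$. Let $\phi$ be an ONB of the orthogonal complement $F$ of the previous blocks in $Z$. For a nearly isometric random matrix $G$, we make $G\phi$ bounded by a small correction that is orthogonal to $Z$. We then add bounded noise to obtain an ONS, whose span almost contains $F$. This is done in Sections \ref{sub:walk} and \ref{sub:block}.

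The corrections and the noise become part of the next space $Z$. They might nearly cancel against later members of the chain, which would ruin the Nikolskii constant. Section \ref{sub:chain} shows how to prevent this.

We call a random variable $\xi$ \emph{$\sigma^2$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. The first lemmas share the following data.

\medskip
\noindent\textbf{Setting S.} The spaces $F\subset Z\subset\gL^\infty(\nu)$ are finite-dimensional, $N:=\dim F$ and $\Nik(Z)\le R$. Moreover, $\psi=(\psi_1,\dots,\psi_n)$ satisfies $\psi\perp Z$ and $|\psi|\le R$, where $n=0$ is allowed.

\subsection{A bounded random function}\label{sub:walk}

\begin{lemma}\label{lem:walk}
In Setting S, let $N\ge1$ and $0<\delta\le1/100$. There is a random pair $(g,\rho)$ with finitely many values, $g\in F$ and $\rho\perp Z$, such that:
\begin{enumerate}
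\item We always have $\|g+\rho\|_\infty\le4\delta^{-2}R$ and $\|\rho\|_2\le2\sqrt N$.
\item For unit vectors $f\in F$, the variable $\ip gf$ is $(1+\delta)$-subgaussian and $\E\ip gf^2\ge1-9\delta$.
\item For unit vectors $h\in\gL^2(\nu)$ and $a\in\R^n$, both $\ip\rho h$ and $\ip\rho{a\cdot\psi}$ are $2\delta$-subgaussian.
\item For almost all $x$, the variable $\rho(x)$ is $9R^2$-subgaussian and $\E\rho(x)^2\le3\delta R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix representatives of an ONB $\zeta$ of $Z$ with $|\zeta(x)|\le R$ for all $x$. Then each point evaluation on $Z$ has norm at most $R$. Fix also an ordered ONB $\phi_1,\dots,\phi_N$ of $F$, and put $F_m:=\spann\{\phi_1,\dots,\phi_m\}$ and $T:=3\delta^{-2}$.

\emph{Step 1: The walk.} Let $\varepsilon_t$, $1\le t\le N/\delta$, be independent uniform signs. We choose sets $D_t\subset X$ and functions $z_t\in Z$ that depend only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. They determine
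\begin{equation}\label{derived}
d_t:=\one_{D_t}z_t,\qquad f_t:=z_t-P_Zd_t,\qquad\hat d_t:=(d_t,\ip{d_t}\psi)\in\gL^2(\nu)\oplus\R^n,
\end{equation}
as well as
\[
u_t:=\sqrt\delta\sum_{i\le t}\varepsilon_i(z_i-d_i),\quad
\omega_t:=\sqrt\delta\sum_{i\le t}\varepsilon_id_i,\quad
\Pi_t:=\delta\sum_{i\le t}f_i\otimes f_i,\quad
\Sigma_t:=\delta\sum_{i\le t}\hat d_i\otimes\hat d_i.
\]
We set $D_t:=\{|u_{t-1}|>TR\}$. Since $u_t=u_{t-1}$ on $D_t$, these sets increase.

For a candidate $z\in Z$, define $d$, $f$ and $\hat d$ as in \eqref{derived}. All three depend linearly on $z$. By Bessel's inequality, the quadratic form $z\mapsto\|\hat d\|^2$ on $Z$ has trace at most $\int_{D_t}(|\zeta|^2+|\psi|^2)\,d\nu\le2R^2\nu(D_t)$. We call $z$ \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item $z$ is orthogonal to the eigenvectors of this form with eigenvalue above $\delta^2$,
\item $f$ is orthogonal to the eigenvectors of $\Pi_{t-1}$ with eigenvalue above $1$, and
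\item $\hat d$ is orthogonal to the eigenvectors of $\Sigma_{t-1}$ with eigenvalue above $\delta$.
\end{enumerate}
By (a), an admissible $z$ satisfies $\|\hat d\|\le\delta\|z\|_2$, and hence $\|z\|_2\le2\|f\|_2$. Suppose that $\|\omega_{t-1}\|_2^2\le N$ and that some admissible $z$ has $0\ne f\in F$. Then we take $z_t$ to be such a $z$, with $\|f\|_2=1$ and with $f\in F_m$ for the smallest possible $m$. Otherwise, we take $z_t:=0$.

In either case, $\|z_t\|_2\le2$ and $\|\hat d_t\|\le2\delta$. By (b) and (c), the rank one updates of $\Pi_{t-1}$ and $\Sigma_{t-1}$ only affect the spectral subspaces for eigenvalues up to $1$ and $\delta$, respectively. Therefore
\begin{equation}\label{ops}
\tr\Pi_t\le\delta t,\qquad\tr\Sigma_t\le4\delta^3t,\qquad\|\Pi_t\|\le1+\delta,\qquad\|\Sigma_t\|\le\delta+4\delta^3\le2\delta.
\end{equation}
Let $u$ and $\omega$ be the final values of $u_t$ and $\omega_t$, and define
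\[
g:=\sqrt\delta\sum_t\varepsilon_tf_t,\qquad\rho:=P_Z\omega-\omega.
\]
Then $g\in F$, $\rho\perp Z$ and $g+\rho=u$.

\emph{Step 2: Upper bounds.} Each step changes $u_t(x)$ by at most $2\sqrt\delta R$, and $\omega_t$ by at most $2\delta^{3/2}$ in norm. So (i) follows from the two stopping rules. Since $\psi\perp Z$, we have $\ip\rho\psi=-\ip\omega\psi$. Hence \eqref{ops} and Lemma \ref{lem:sg}(i) give (iii) and the first half of (ii).

For fixed $x$, the bounds \eqref{ops} show that $\delta\sum_tf_t(x)^2\le(1+\delta)R^2$ and $\delta\sum_t(P_Zd_t)(x)^2\le2\delta R^2$. Thus $\delta\sum_tz_t(x)^2\le4R^2$, and consequently
\[
\delta\sum_td_t(x)^2\le4R^2\,\one_{\{|u(x)|>TR\}},\qquad\Prob(|u(x)|>TR)\le4T^{-2}.
\]
It follows that $\rho(x)$ is $(2+\sqrt{2\delta})^2R^2$-subgaussian and that $(\E\rho(x)^2)^{1/2}\le(\sqrt{2\delta}+4/T)R\le\sqrt{3\delta}R$. This is (iv).

\emph{Step 3: Progress in each $F_m$.} Let $1\le m\le N$ and $\delta t\le(1-5\delta)m$. By the trace bounds, the number of linear conditions in (a)--(c) is at most
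\[
2\delta^{-2}R^2\nu(D_t)+(1+4\delta)\delta t\le2\delta^{-2}R^2\nu(D_t)+(1-\delta)m.
\]
We have $\E\nu(D_t)\le\E\|u_{t-1}\|_2^2/(TR)^2\le4m/(TR)^2$. By Markov's inequality, there are thus fewer than $m$ conditions, except with probability at most $8/(T^2\delta^3)\le\delta$. Likewise, $\Prob(\|\omega_{t-1}\|_2^2>N)\le4\delta^3t/N\le\delta$.

The map $z\mapsto f$ is injective on the admissible space. If there are fewer than $m$ conditions, its image has codimension less than $m$ in $Z$ and so meets $F_m$ non-trivially. Hence $f_t$ is a unit vector in $F_m$ with probability at least $1-2\delta$. There are at least $(1-6\delta)m/\delta$ such times $t$, and therefore
\begin{equation}\label{progress}
\E\|P_{F_m}g\|_2^2=\delta\sum_t\E\|P_{F_m}f_t\|_2^2\ge(1-8\delta)m,\qquad m=1,\dots,N.
\end{equation}

\emph{Step 4: Mixing.} Let $\mathcal C$ be the convex hull of the operators $\E\,g\otimes g$ on $F$ that arise from all ordered ONBs. Given a positive semidefinite $W$ on $F$, choose an eigenbasis ordered by decreasing eigenvalues. Then \eqref{progress} and summation by parts yield an $S\in\mathcal C$ with $\tr(WS)\ge(1-8\delta)\tr W$.

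Suppose that $\mathcal C$ did not meet the open convex set of symmetric operators $S>(1-9\delta)\Id$. Separation would give a positive semidefinite $W\ne0$ with $\tr(WS)\le(1-9\delta)\tr W$ on $\mathcal C$, a contradiction. So a finite mixture of our distributions satisfies the second half of (ii). All other assertions are preserved under mixtures.
\end{proof}

\subsection{Construction of one block}\label{sub:block}

\begin{lemma}\label{lem:sample}
For $0<\epsilon\le1/2$ and $q\ge1$ there are constants $A,B\ge1$ with the following property. In Setting S, let $\phi$ be an ONB of $F$, and let $M\ge\max\{A,AN,n\}$ be an integer with $R\le M^q$. Then there are $G\in\R^{M\times N}$ and $\rho:X\to\R^M$ with $\rho\perp Z$ such that
\begin{gather*}
\|G^{\top}G-\Id\|\le\epsilon,\qquad\|\rho\|_\op\le\epsilon,\qquad\|\ip\rho\psi\|\le\epsilon,\\
|G\phi+\rho|_\infty\le BR/\sqrt M,\qquad|\rho|\le2R,\qquad|G^\top\rho|\le\epsilon R.
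\end{gather*}
\end{lemma}

\begin{proof}
For $N=0$ we take $\rho=0$. So let $N\ge1$, which implies $R\ge1$. In this proof, $c$ and $C$ are absolute constants. We choose $\delta\le1/100$ small in terms of $\epsilon$, and then $A\ge1/\delta$ large in terms of $\delta$ and $q$.

Let $(g_i,\rho_i)$, $i\le M$, be independent copies of the pair from Lemma \ref{lem:walk}. Put $G_{il}:=\ip{g_i}{\phi_l}/\sqrt M$, $\rho':=(\rho_i/\sqrt M)_{i\le M}$ and $D:=\{|\rho'|^2>4\delta R^2\}$. For large $A$, each of the following four events has probability at least $9/10$.
\begin{enumerate}[label=(\alph*)]
\item $\|G^\top G-\Id\|\le10\delta$. This follows from Lemma \ref{lem:walk}(ii) and Lemma \ref{lem:sg}(iii).
\item Every submatrix formed by at most $\delta M$ rows of $G$ has norm at most $C\sqrt{\delta\log(e/\delta)}$. Indeed, there are at most $e^{\delta\log(e/\delta)M}$ such submatrices, and we apply Lemma \ref{lem:sg}(ii) to each of them with $\tau=2\delta\log(e/\delta)M$.
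\item $\|\ip{\rho'}\psi\|\le C\sqrt\delta$ and $\|\rho'\|_\op\le C\sqrt\delta$. The first bound is Lemma \ref{lem:sg}(ii) with $\tau=M$. For the second, let $h_1,\dots,h_M$ be the Gram--Schmidt vectors of $\rho_1,\dots,\rho_M$, with $h_i:=0$ in case of linear dependence. The matrix $(\ip{\rho_i}{h_l})_{i,l}$ is lower triangular and has norm $\sqrt M\|\rho'\|_\op$. Its diagonal is bounded by $2\sqrt N\le2\sqrt{\delta M}$. Lemma \ref{lem:sg}(ii) applies to its strictly lower part with $\sigma^2=2\delta$, because $\rho_i$ is independent of $h_1,\dots,h_{i-1}$.
\item $\nu(D)\le Ce^{-c\delta^2M}$. Indeed, Lemma \ref{lem:walk}(iv) and Lemma \ref{lem:sg}(iii) give $\Prob(x\in D)\le2e^{-c\delta^2M}$ for almost all $x$. Now use Fubini's theorem and Markov's inequality.
\end{enumerate}
Fix an outcome in all four events. Outside $D$, the function $\rho'$ satisfies the three pointwise assertions, and there we put $\rho'':=\rho'$. For $x\in D$, we define $\rho''(x)$ such that adding it to $G\phi(x)$ deletes the coordinates of modulus above $2R/\sqrt{\delta M}$ and leaves the others unchanged. Since $|G\phi|\le1.1R$, at most $\delta M$ coordinates are deleted. Using (b), we obtain on all of $X$ that
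\[
|G\phi+\rho''|_\infty\le4\delta^{-2}R/\sqrt M,\qquad|\rho''|\le1.1R,\qquad|G^\top\rho''|\le C\sqrt{\delta\log(e/\delta)}\,R.
\]
It remains to restore orthogonality to $Z$. We have $|\rho''-\rho'|\le C\delta^{-2}R\one_D$. By (d) and $R\le M^q$, the $\gL^2$-norm $\gamma$ of $|\rho''-\rho'|$ is at most $\delta/(R\sqrt M)$ if $A$ is large. Let
\[
\rho:=\rho''-P_Z\rho''=\rho'+(\Id-P_Z)(\rho''-\rho').
\]
Then $|\rho-\rho''|\le R\gamma\le\delta/\sqrt M$, $\|\rho-\rho'\|_\op\le\gamma\le\delta$ and $\|\ip{\rho-\rho'}\psi\|\le R\gamma\le\delta$. For sufficiently small $\delta$, all assertions follow with $B:=5\delta^{-2}$.
\end{proof}

The next lemma provides the noise. We call a sub-$\sigma$-algebra of $\mathcal A$ atomless if the restriction of $\nu$ to it is atomless.

\begin{lemma}\label{lem:noise}
Let $0<\eta\le1/2$, and let $S\in\R^{M\times M}$ be symmetric with $\frac14\eta^2\Id\le S\le\Id$. For every atomless $\mathcal B\subset\mathcal A$ and every finite-dimensional $W\subset\gL^2(\nu)$, there is a $\mathcal B$-measurable $w:X\to\R^M$ with mean zero, $w\perp W$, $\ip ww=S$ and $|w|_\infty\le2\eta^{-1/2}$.
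\end{lemma}

\begin{proof}
Put $K_{il}:=\arsinh(\eta S_{il})$. Entrywise powers of $S$ are compressions of tensor powers and thus have norm at most $1$. The power series of $\arsinh$ therefore gives $\|K-\eta S\|\le\frac16\eta^3/(1-\eta^2)\le\eta^3/4$, so $K$ is positive semidefinite. A centred Gaussian vector $\xi$ with covariance $K$ satisfies
\[
\E\sin\xi_i\sin\xi_l=e^{-(K_{ii}+K_{ll})/2}\sinh K_{il}.
\]
Hence the vector $(\eta^{-1/2}e^{K_{ii}/2}\sin\xi_i)_i$ has second moment matrix $S$, and its entries are bounded by $2\eta^{-1/2}$. By Carath\'eodory's theorem, $S$ is a finite convex combination $\sum_mp_mb_mb_m^\top$ with $|b_m|_\infty\le2\eta^{-1/2}$.

Lyapunov's convexity theorem \cite[Theorem 5.5]{Ru} states that the range of an atomless finite-dimensional vector measure is convex. Repeated application yields a partition of $X$ into sets $X_m^\pm\in\mathcal B$ with $\int_{X_m^\pm}h\,d\nu=\frac12p_m\int_Xh\,d\nu$ for all $h\in W+\R\one_X$. We set $w:=\pm b_m$ on $X_m^\pm$.
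\end{proof}

\begin{lemma}\label{lem:block}
For $0<\eta\le1/100$ and $q\ge1$ there are constants $A,B\ge1$ with the following property. In Setting S, let $\phi$ be an ONB of $F$, and let $M\ge\max\{A,AN,n\}$ be an integer with $4\eta^{-3/2}\sqrt M\le R\le M^q$. Then there are $G\in\R^{M\times N}$ with $(1-2\eta^2)\Id\le G^\top G\le\Id$ and $\rho:X\to\R^M$ with $\rho\perp Z$ such that, for $J:=(\Id-GG^\top)^{1/2}$:
\begin{enumerate}
\item We have $\|\rho\|_\op\le\eta$, $\|\ip\rho\psi\|\le\eta$, $|\rho|\le3R$ and $|G\phi+J\rho|_\infty\le BR/\sqrt M$.
\item For all $\mathcal B$ and $W$ as in Lemma \ref{lem:noise}, there is a $\mathcal B$-measurable $w:X\to\R^M$ with mean zero, $w\perp W$, $\ip ww=\Id-\ip\rho\rho$, $|w|\le R$ and $|Jw|_\infty\le R/\sqrt M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sample} with $\epsilon:=\eta^2/2$, multiply the resulting matrix and function by $\sqrt{1-\eta^2}$, and call them $G$ and $\rho_0$. Then $(1-2\eta^2)\Id\le G^\top G\le(1-\eta^2/2)\Id$. Hence $J^2\ge\frac12\eta^2\Id$ and $\|J^{-1}\|\le2/\eta$.

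\emph{(i).} Let $\rho:=J^{-1}\rho_0$. Only the bound on $|\rho|$ needs an argument. The matrix $J$ is the identity on $\ker G^\top$, and the component of $\rho_0(x)$ in the range of $G$ has length at most $2|G^\top\rho_0(x)|\le\eta^2R$. Thus $|\rho|\le2R+2\eta R\le3R$.

\emph{(ii).} Lemma \ref{lem:noise} applies to $S:=J^2-\ip{\rho_0}{\rho_0}$ and gives a function $w_0$. Then $w:=J^{-1}w_0$ has the required Gram matrix, $|w|\le4\eta^{-3/2}\sqrt M\le R$ and $|Jw|_\infty\le2\eta^{-1/2}\le R/\sqrt M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}\label{sub:chain}

Two precautions keep the Nikolskii constants under control. The functions $\psi$ are used to make each correction almost orthogonal to the earlier noise. In addition, the noise of each stage is a series whose terms are orthogonal to ever larger members of the chain, so that the chain can approximate it only slowly.

\begin{proof}[Proof of Theorem \ref{thm:chain}]
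Let $L:=128$ and $\eta:=\min\{1/100,L^{-2s}/2\}$. Take $A$ and $B$ from Lemma \ref{lem:block}, and enlarge $A$ to an integer with $A\ge\max\{16\eta^{-3},(\kappa L)^2\}$. For $j\ge1$, put
\[
\cE_j:=E_{L^{2j}},\qquad M_j:=AL^{2j},\qquad R_j:=4\eta^{-3/2}M_j^{q/2}.
\]
Then $4\eta^{-3/2}\sqrt{M_j}\le R_j\le M_j^q$, $\sum_{i<j}M_i\le M_j$ and
\begin{equation}\label{growth}
R_{j+1}\ge LR_j,\qquad\Nik(\cE_j)\le R_j/L.
\end{equation}
Let $\cE_0:=\{0\}$ and $\Delta_j:=P_{\cE_j}-P_{\cE_{j-1}}$. For $m\ge0$, let $c_m:=\sqrt3\,2^{-m-1}$, so that $\sum_{m'\ge m}c_{m'}^2=4^{-m}$ and $\sum_mc_m\le2$. Since $\nu$ is atomless, $X$ carries a sequence of independent uniformly distributed variables. They generate independent atomless $\sigma$-algebras $\mathcal B_1,\mathcal B_2,\dots$

\emph{Step 1: The induction.} At stage $j$, we construct $\R^{M_j}$-valued functions $\rho_j$, $(w_{j,m})_{m\ge0}$, $y_j$ and $v^{(j)}$, together with integers $l_{j,0}<l_{j,1}<\dots$ We write
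\[
Z_j:=\cE_j+\spann\{y_i:i<j\},\qquad V_j:=\spann\{v^{(i)}:i<j\},\qquad m_j(l):=\min\{m:l\le l_{j,m}\},
\]
and $Z_0:=\{0\}$, $Q_j:=P_{Z_j}-P_{Z_{j-1}}$. Before stage $j$, we assume that $(y_i)_{i<j}$ and $(v^{(i)})_{i<j}$ each form an ONS, that $V_j\subset Z_j$, and that
\begin{equation}\label{inv}
\Nik(Z_i)\le R_i,\qquad i\le j.
\end{equation}
For $j=1$, this holds by \eqref{growth}. The orthogonal complement $F$ of $V_j$ in $Z_j$ has dimension at most $\dim\cE_j\le L^{2j}$. Let $\phi$ be an ONB of $F$.

For $a=(a_i)_{i<j}$ with $a_i\in\R^{M_i}$, define $h_a:=\sum_{i<j}a_i\cdot w_{i,0}$ and the Euclidean norm
\[
\|a\|_{(j)}^2:=\sum_{i<j}2^{i-j}|a_i|^2+\sum_{i\le j}2^{i-j}\|Q_ih_a\|_2^2.
\]
The earlier stages give $|w_{i,0}|\le R_i\le2^{i-j}R_j$. With \eqref{inv} and the Cauchy--Schwarz inequality, we find
\[
\|h_a-P_{Z_j}h_a\|_\infty\le\sum_{i<j}R_i|a_i|+\sum_{i\le j}R_i\|Q_ih_a\|_2\le2R_j\|a\|_{(j)}.
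\]
Let $\psi$ consist of the functions $\frac12(h_a-P_{Z_j}h_a)$, where $a$ runs through an ONB for $\|\cdot\|_{(j)}$. Then $\psi$ has at most $M_j$ components, $\psi\perp Z_j$ and $|\psi|\le R_j$. Lemma \ref{lem:block}, applied with $Z_j$, $M_j$ and $R_j$, provides $G$, $J$ and a function $\rho_j\perp Z_j$. By the choice of $\psi$, it satisfies
\begin{equation}\label{soft}
|\ip{\rho_j}{h_a}|\le2\eta\|a\|_{(j)}\qquad\text{for all }a.
\end{equation}

For $m=0,1,\dots$ in turn, we now choose first $l_{j,m}$ and then $w_{j,m}$. The integer $l_{j,m}$ has to exceed $j$, as well as $l_{j-1,0}$ and $l_{j,m-1}$ where these are defined. We also take it so large that, for all $l>l_{j,m}$,
\begin{equation}\label{far}
\Big\|\Delta_l\Big(\rho_j+\sum_{m'<m}c_{m'}w_{j,m'}\Big)\Big\|_\op+\sum_{i<j}\big\|\ip{\rho_j}{w_{i,m_i(l)}}\big\|\le\eta\,2^{-j-m-1}.
\end{equation}
This is possible because the left-hand side tends to zero as $l\to\infty$. Indeed, the $\Delta_l$ have mutually orthogonal ranges, $m_i(l)\to\infty$, and $(w_{i,m})_m$ is a bounded orthogonal sequence. Next, we take $w_{j,m}$ from Lemma \ref{lem:block}(ii) with $\mathcal B:=\mathcal B_j$ and
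\begin{equation}\label{W}
W:=Z_j+\cE_{l_{j,m}}+\spann\{\rho_i:i\le j\}+\spann\{w_{j,m'}:m'<m\}.
\end{equation}
Noise from different stages is independent and centred. Hence $w_{j,m}\perp w_{i,m'}$ whenever $(j,m)\ne(i,m')$. Moreover, $(1-\eta^2)\Id\le\ip{w_{j,m}}{w_{j,m}}\le\Id$. Finally, we define
\[
y_j:=\rho_j+\sum_{m\ge0}c_mw_{j,m},\qquad v^{(j)}:=G\phi+Jy_j.
\]
Then $y_j\perp Z_j$ and $\ip{y_j}{y_j}=\Id$. It follows that $v^{(j)}\perp V_j$, $\ip{v^{(j)}}{v^{(j)}}=GG^\top+J^2=\Id$ and $V_{j+1}\subset Z_{j+1}$. Lemma \ref{lem:block} also gives
\begin{equation}\label{sizes}
|y_j|\le5R_j,\qquad|v^{(j)}|_\infty\le(B+2)R_j/\sqrt{M_j}.
\end{equation}
For $z\in Z_j$, write $z-P_{V_j}z=a\cdot\phi$. Then $\dist(z,V_{j+1})^2=|a|^2-|Ga|^2\le2\eta^2|a|^2$, and thus
\begin{equation}\label{contract}
\dist(z,V_{j+1})\le2\eta\dist(z,V_j),\qquad z\in Z_j.
\end{equation}

To close the induction, we have to show that $\Nik(Z_l)\le R_l$ once the stages $1,\dots,l-1$ are complete. So let $z=y+f$ with $y=\sum_{i<l}b_i\cdot y_i$, $f\in\cE_l$ and $\|z\|_2=1$. For $1\le n\le l$, put
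\[
|b|_n^2:=\sum_{i<l}4^{-m_i(n)}|b_i|^2.
\]
Since $m_i(n+1)\le m_i(n)+1$ and $m_i(i)=0$, we have
\begin{equation}\label{slow}
|b|_n\le2^{l-n}|b|_l,\qquad|b_i|\le2^{l-i}|b|_l.
\end{equation}

\emph{Step 2: We show $\|\Delta_ny\|_2\le4|b|_n$.} The indices with $m_i(n)=0$ contribute at most $|b|_n$, as the $y_i$ are orthonormal. If $m_i(n)=m+1\ge1$, then $n>l_{i,m}$, and we split $y_i$ into $\rho_i+\sum_{m'<m}c_{m'}w_{i,m'}$ and $\sum_{m'\ge m}c_{m'}w_{i,m'}$. By \eqref{far}, the first parts contribute at most $\sum_i\eta2^{-i}2^{-m_i(n)}|b_i|\le\eta|b|_n$. The second parts are mutually orthogonal and have $\|\cdot\|_\op$-norm at most $2\cdot2^{-m_i(n)}$, so they contribute at most $2|b|_n$.

\emph{Step 3: We show $|b|_l\le7$.} Let $I_0:=\{i<l:m_i(l)=0\}$ and $I_1:=\{i<l:m_i(l)\ge1\}$. Since $l_{i,0}$ increases with $i$, all indices in $I_1$ precede those in $I_0$. Write $|b|_l^2=\beta_0^2+\beta_1^2$ according to this partition.

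We first test $z$ against $h:=\sum_{i\in I_0}b_i\cdot w_{i,0}$. We have $(1-\eta^2)\beta_0^2\le\|h\|_2^2\le\beta_0^2$. By \eqref{W}, the function $h$ is orthogonal to $\cE_l$ and to $\rho_j$ for $j\in I_1$. Hence
\[
\ip zh=c_0\|h\|_2^2+\sum_{j\in I_0}b_j\cdot\ip{\rho_j}h.
\]
For given $j$, let $a:=(b_i\one_{I_0}(i))_{i<j}$. Again by \eqref{W}, the difference $h-h_a$ is orthogonal to $\rho_j$ and to $Z_j$. In particular, $Q_ih_a=Q_ih$ for $i\le j$. So \eqref{soft} yields
\[
\sum_{j\in I_0}|\ip{\rho_j}h|^2\le4\eta^2\sum_{j<l}\Big(\sum_{i\in I_0,\,i<j}2^{i-j}|b_i|^2+\sum_{i\le j}2^{i-j}\|Q_ih\|_2^2\Big)\le12\eta^2\beta_0^2.
\]
We conclude that $\beta_0\ge\ip zh\ge(c_0(1-\eta^2)-4\eta)\beta_0^2\ge\beta_0^2/2$, that is, $\beta_0\le2$.

Consequently, $z':=z-\sum_{i\in I_0}b_i\cdot y_i$ has norm at most $3$. We test it against
\[
h':=\sum_{i\in I_1}2^{-m_i(l)}b_i\cdot w_{i,m_i(l)}.
\]
This function is orthogonal to $\cE_l$ and satisfies $(1-\eta^2)\beta_1^2\le\|h'\|_2^2\le\beta_1^2$. Since $c_m=c_02^{-m}$, we get
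\[
\ip{z'}{h'}=c_0\|h'\|_2^2+\sum_{j\in I_1}b_j\cdot\ip{\rho_j}{h'}.
\]
Only the terms of $h'$ with $i<j$ contribute to $\ip{\rho_j}{h'}$. By \eqref{far} with $m=m_j(l)-1$, the $j$-th summand thus has modulus at most $\eta2^{-j}2^{-m_j(l)}|b_j|\beta_1\le\eta2^{-j}\beta_1^2$. Therefore $3\beta_1\ge\beta_1^2/2$. So $\beta_1\le6$ and $|b|_l\le7$.

\emph{Step 4: The Nikolskii constant.} We have $f=\sum_{n\le l}\Delta_n(z-y)$. Combining Steps 2 and 3 with \eqref{growth}, \eqref{sizes} and \eqref{slow}, we obtain
\[
\|z\|_\infty\le\sum_{i<l}35\cdot2^{l-i}R_i+\sum_{n\le l}29\cdot2^{l-n}\frac{R_n}L\le\frac{70+29}{L-2}\,R_l\le R_l.
\]
This proves \eqref{inv} for the next stage and completes the induction.

\emph{Step 5: Conclusion.} List the components of $v^{(1)},v^{(2)},\dots$ as $v_1,v_2,\dots$ If $v_i$ belongs to $v^{(j)}$, then $M_j\le AL^2i$. So \eqref{sizes} gives $\|v_i\|_\infty\le Ci^{(q-1)/2}$.

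Let $f\in E_n$, and let $l\ge1$ be minimal with $L^{2l}\ge n$. Then $f\in Z_l$ and $M_l\le AL^2n$. For $m<M_l$, the asserted distance bound is trivial. Otherwise, let $j\ge l$ be maximal with $M_j\le m$. Then $V_j\subset\spann\{v_1,\dots,v_m\}$, and \eqref{contract} gives
\[
\dist(f,V_j)\le L^{-2s(j-l)}\|f\|_2\le(AL^4n/m)^s\|f\|_2.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $q:=\theta/p$, so that $1\le q<1/p$. The constants $C_1,C_2,\dots$ depend only on $p$, $\theta$ and the constant in the hypothesis.

``(i) $\Rightarrow$ (ii)''. Assume $\mu_i\le c\,i^{-1/p}$ and \eqref{GN}. The spaces $E_n:=\spann\{[e_i]_\sim:\mu_i>c\,n^{-1/p}\}$ satisfy $\dim E_n<n$, and \eqref{GN} gives $\Nik(E_n)\le c^{1-\theta/2}n^{q/2}$. Let $(v_i)$ be the ONS from Theorem \ref{thm:chain} for $s:=1/p$. We choose representatives that obey the bound on $\|v_i\|_\infty$ at every point.

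For $f\in H$, write $[f]_\sim=\sum_{l\ge1}f_l$, where $f_l\in E_{2^l}$ is orthogonal to $E_{2^{l-1}}$. Then $\sum_l2^{l/p}\|f_l\|_2^2\le2^{1/p}c\|f\|_H^2$. The distances $d_j:=\dist(f,\spann\{v_1,\dots,v_{2^j}\})$ satisfy
\[
2^{j/(2p)}d_j\le C_1\,2^{j/(2p)}\sum_l\min\{1,2^{(l-j)/p}\}\|f_l\|_2=C_1\sum_l2^{-|l-j|/(2p)}\,2^{l/(2p)}\|f_l\|_2.
\]
By Young's inequality, $[f]_\sim$ lies in the closed span of the $v_i$, and
\begin{equation}\label{coef}
\sum_ii^{1/p}\ip f{v_i}^2\le\|f\|_2^2+\sum_{j\ge0}2^{(j+1)/p}d_j^2\le C_2\|f\|_H^2.
\end{equation}
Since $q<1/p$, the series $k_1:=C_2\sum_ii^{-1/p}v_i\otimes v_i$ converges uniformly. Its RKHS $H_1$ has the ONB $(\sqrt{C_2}\,i^{-1/(2p)}v_i)_i$ and is mapped injectively into $\gL^2(\nu)$. By \eqref{coef}, $\Psi f:=\sum_i\ip f{v_i}v_i$ defines a contraction $H\to H_1$ with $\Psi f=f$ almost everywhere.

It remains to take care of null sets. The space $H_0:=(\Id-\Psi)H$ with the quotient norm is an RKHS of functions that vanish almost everywhere. It has the feature map $x\mapsto k(\cdot,x)-\sum_iv_i(x)I_k^*[v_i]_\sim$, where the series converges in $H$ by \eqref{coef}. So its kernel $k_0$ is a pointwise limit of measurable kernels.

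Let $\tilde k:=2(k_0+k_1)$. Since $H_0\cap H_1=\{0\}$, the space $\tilde H$ is the orthogonal sum of $H_0$ and $H_1$, and
\[
\|f\|_{\tilde H}^2=\tfrac12\big(\|f-\Psi f\|_{H_0}^2+\|\Psi f\|_{H_1}^2\big)\le\|f\|_H^2,\qquad f\in H.
\]
Hence $\tilde k$ is a majorant of $k$, with $\tilde\mu_i=2C_2i^{-1/p}$ and $\tilde e_i=v_i$.

``(ii) $\Rightarrow$ (i)''. This is the known direction, cf. \cite{MN}. We have $\mu_i\le\tilde\mu_i$. For $f\in H$ and $m\in\N$, we split the expansion of $[f]_\sim$ in the $\tilde e_i$ at $m$ and obtain
\begin{align*}
\|f\|_\infty&\le\Big(\sum_{i\le m}\|\tilde e_i\|_\infty^2\Big)^{1/2}\|f\|_2+\Big(\sum_{i>m}\tilde\mu_i\|\tilde e_i\|_\infty^2\Big)^{1/2}\|f\|_H\\
&\le C_3\big(m^{q/2}\|f\|_2+m^{(q-1/p)/2}\|f\|_H\big).
\end{align*}
If $[f]_\sim\ne0$, then $\|f\|_H/\|f\|_2\ge C^{-1/2}$, and $m:=\lceil(\|f\|_H/\|f\|_2)^{2p}\rceil$ gives \eqref{GN}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
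Under \eqref{GN}, the span of $e_1,\dots,e_n$ has Nikolskii constant at most $c\mu_n^{-\theta/2}$. So \eqref{dimnik} gives $\mu_n=O(n^{-1/\theta})$, and ``(i) $\Leftrightarrow$ (ii)'' is Theorem \ref{thm:main} for $p=\theta$.

Assume (ii). The sums of $\tilde\mu_i^\theta$ over the dyadic index sets of $\tilde k$ are then bounded. By \eqref{spectral} and the Cauchy--Schwarz inequality, the coefficients of every element of $\isp{\tilde H}{\theta,1}$ are absolutely summable. This space contains $\isp H{\theta,1}$, which proves (iii). Finally, (iii) implies (i) by the closed graph theorem.
\end{proof}

\subsection{Proofs concerning applications}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
By Theorem \ref{thm:main}, each $k\in\mathcal K_{\rm emb}(c)$ has a majorant $\tilde k\in\mathcal K_{\rm eig}(C)$. Passing to a majorant does not increase the $K$-functional. So the unit ball of $\isp H{\beta,r}$ lies in that of $\isp{\tilde H}{\beta,r}$, and $\mathcal R_n(k)\le\mathcal R_n(\tilde k)$. The second inequality follows from $\mathcal K_{\rm eig}(c)\subset\mathcal K_{\rm emb}(C)$, which is the other direction of the theorem for $\tilde k=k$.
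\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Write $k_x:=k(\cdot,x)$ and $S_\pi:=\int k_x\otimes k_x\,d\pi(x)$. This operator on $H$ has the eigenvalues $\mu_i(\pi)$, and $\pi\mapsto S_\pi$ is continuous from the weak topology to the trace norm. Constants may change from line to line.

Assume (i) and let $t\ge1$. By compactness, some $\pi$ maximises $\log\det(\Id+tS_\pi)$. Differentiating towards the point mass at $x$, as in \cite{KW}, gives
\[
t\ip{k_x}{(\Id+tS_\pi)^{-1}k_x}_H\le\sum_i\frac{t\mu_i(\pi)}{1+t\mu_i(\pi)}\le Ct^\theta.
\]
As $X$ has no isolated points, the atomless probability measures with full support are weakly dense. Choose such a measure $\pi_t$ with $t\|S_{\pi_t}-S_\pi\|\le1$. The Cauchy--Schwarz inequality then yields
\[
\sup_xf(x)^2\le C\big(t^\theta\|f\|_{\gL^2(\pi_t)}^2+t^{\theta-1}\|f\|_H^2\big),\qquad f\in H.
\]
Let $\nu:=\sum_{j\ge1}\pi_{2^j}/(j(j+1))$. For $\theta'>\theta$, we get $\|f\|_\infty^2\le C(2^{j\theta'}\|f\|_2^2+2^{j(\theta'-1)}\|f\|_H^2)$ for all $j\ge1$. Optimising over $j$ gives \eqref{GN} for $\theta'$, and Corollary \ref{cor:main} applies.

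Assume (ii). Then $\mu_n(\nu)=O(n^{-1/\theta})$ and \eqref{GN} hold. By continuity and full support, $\|f\|_\infty$ is the actual supremum for $f\in H$. Let $P$ be the orthogonal projection in $H$ onto the complement of the first $n$ eigenfunctions for $\nu$. Applying \eqref{GN} on the range of $P$ shows that $\sup_x\|Pk_x\|_H^2\le Cn^{1-1/\theta}$. Hence, for every $\pi$,
\[
n\mu_{2n}(\pi)\le\sum_{i>n}\mu_i(\pi)\le\tr(PS_\pi P)\le Cn^{1-1/\theta}.\qedhere
\]
\end{proof}

\appendix
\section{Appendix: Subgaussian random variables}

The following estimates are standard, see \cite[Chapters 2 and 4]{Ve}.

\begin{lemma}\label{lem:sg}
There is an absolute constant $c>0$ such that the following statements hold.
\begin{enumerate}
\item Let $\varepsilon_t$ be finitely many independent uniform signs, and let $a_t$ be functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$ that always satisfy $\sum_ta_t^2\le\sigma^2$. Then $\sum_t\varepsilon_ta_t$ is $\sigma^2$-subgaussian.
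\item Let $\Xi$ be a random $m\times m'$ matrix whose rows $\xi_i$ are adapted to a filtration $(\mathcal F_i)$. Suppose that, for each unit vector $b$, the variable $\xi_i\cdot b$ is $\sigma^2$-subgaussian conditionally on $\mathcal F_{i-1}$. Then $\Prob(\|\Xi\|^2>24\sigma^2(m+m'+\tau))\le e^{-\tau}$ for all $\tau>0$.
\item Let $\xi_1,\dots,\xi_M$ be independent copies of a random vector $\xi\in\R^N$ such that $\xi\cdot b$ is $9$-subgaussian for each unit vector $b$. Then, for $0<\delta\le1$,
\[
\Prob\Big(\Big\|\frac1M\sum_i\xi_i\xi_i^\top-\E\,\xi\xi^\top\Big\|>\delta\Big)\le2\cdot9^Ne^{-c\delta^2M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i).} Since $\cosh x\le e^{x^2/2}$, the process $\exp\sum_{i\le t}(\lambda\varepsilon_ia_i-\lambda^2a_i^2/2)$ is a supermartingale.

\emph{(ii).} For unit vectors $a$ and $b$, successive conditioning shows that $a^\top\Xi b$ is $\sigma^2$-subgaussian. The norm of $\Xi$ is at most twice the maximum of $a^\top\Xi b$ over $1/4$-nets of the two unit spheres, which can be chosen with at most $9^m$ and $9^{m'}$ elements. A union bound gives the assertion.

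\emph{(iii).} Apply Bernstein's inequality \cite[Corollary 2.8.3]{Ve} to the subexponential variables $(\xi_i\cdot b)^2$, and take a union bound over a $1/4$-net of the unit sphere.
\end{proof}

\end{document}
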